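# The Cost of List Length in Private Link Prediction With Protected Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Protected-pair differential privacy, introduced by De and Chakrabarti, lets each user of a social network choose which connections to hide. Their link predictor spends an equal share of the privacy budget $\varepsilon$ on each of $K$ recommendations. We ask how much of this cost is necessary in the latent space model on a $D$-dimensional torus, with $n$ nodes and fixed dimension and connection radius. Suppose that $D\ge2$, that $\varepsilon\le1$, and that every node leaves at least $m$ others out of its own protected set. We construct an $\varepsilon$-private algorithm whose list matches the oracle's latent distances at every rank to within $\mathrm{polylog}(n)/(\varepsilon m)$, with high probability, for all $K\le\varepsilon m/\mathrm{polylog}(n)$. The error bound does not grow with $K$. The algorithm is not computationally efficient. For $m<n/2$ and $\varepsilon\le c/\ln(en/m)$, we exhibit protected sets for which both the error and the range of $K$ are optimal up to polylogarithmic factors, and for which equal splitting of the budget loses a factor $K/\mathrm{polylog}(n)$. In dimension one, with every pair protected, we prove a lower bound that grows linearly in $K$ for $K\le c\varepsilon n$.

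## 1 Introduction

A link prediction (LP) algorithm shows a user $u$ a ranked list of $K$ current non-neighbors. The list is computed from other people's connections, so it can disclose them. De and Chakrabarti [1] proposed *protected-pair differential privacy* to control this risk. Each node marks a set of other nodes as protected. The distribution of the list shown to $u$ must barely change when any one other node rewires all its protected pairs.

Their algorithm, DPLP, transforms the scores of a base LP algorithm and then draws $K$ nodes in turn, each with budget $\varepsilon/K$. For three triad-based scores in a $D$-dimensional latent space model, they bound its ranking loss by an expression that is at best of order $n^{-1/(2KD)}$. Both the privacy accounting and the accuracy bound deteriorate with $K$.

Some deterioration seems unavoidable, because one node's protected pairs can affect the scores of all $K$ candidates at once. However, [1] gives no lower bound, and leaves open what the best private ranking can achieve.

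### 1.1 Present work

We work in the latent space model on the torus, with fixed dimension and radius, under pure differential privacy. Throughout, $\varepsilon\le1$ is the budget for the *whole* list.

**A long list at the cost of one recommendation.** Let $D\ge2$, and let every node leave at least $m$ nodes out of its own protected set. Those pairs may still be protected by their other endpoints, so no pair need be public. We give an algorithm with error $\mathrm{polylog}(n)/(\varepsilon m)$ at every rank, for all $K\le \varepsilon m/\mathrm{polylog}(n)$ (Theorem 3). For fixed $K$ and $\varepsilon$, and $m$ of order $n$, its ranking loss in the sense of [1] is $\mathrm{polylog}(n)/n$. The result is information-theoretic, and we claim no efficient implementation.

The reason is geometric. A candidate is held in place by the nodes near the boundary of its neighborhood. For $D\ge2$, different top candidates are held by almost disjoint sets of nodes. Misplacing many candidates therefore requires rewiring proportionally many nodes.

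**Nearly matching limits.** Suppose that every pair is protected by some endpoint. If each node leaves at most $m$ nodes unprotected and $C/m\le\varepsilon\le c/\ln(en/m)$, every private algorithm has error $\Omega(1/(\varepsilon m))$, for all $K\le cn$ (Theorem 4). For explicit protected sets of this kind, the error is bounded below by a constant when $\varepsilon m\le K\le cn$ (Theorem 5). For these sets the optimal error is therefore flat in $K$, up to logarithms, until it jumps to a constant near $K=\varepsilon m$. Before the jump, DPLP is suboptimal by a factor $K/\mathrm{polylog}(n)$, whatever its scores and transformation (Corollary 6).

**The role of dimension.** For $D=1$, with every pair protected and $K\le c\varepsilon n$, the worst-rank error is at least $cK/(\varepsilon n)-1/n$ (Theorem 7). So the assumption $D\ge2$ is necessary.

### 1.2 Related work

Sarkar et al. [2] analyzed non-private LP heuristics in the latent space model. Machanavajjhala et al. [3] proved lower bounds for a single recommendation under edge privacy, measured against a given score function. Vishwanath and Hehir [4] obtain minimax rates for latent positions in random dot-product graphs under local edge privacy. None of these addresses the length of a private list.

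For general top-$K$ selection under pure privacy, the guarantees of both peeling [5] and the joint exponential mechanism [6] are linear in $K$. Our gain comes from the graph model and does not apply to arbitrary scores.

We use several known ideas. Our selection step is the inverse sensitivity mechanism [7], an instance of the exponential mechanism [8]. We restrict it to typical graphs in the spirit of [9], and analyze it through robustness as in [10]. Repeatedly correcting a shrinking set of wrong coordinates comes from private query release [11, 12]. Theorems 5 and 7 are packing arguments [13].

For non-private reconstruction, Dani et al. [14] obtain error $O(\sqrt{\log n/n})$ in the unit square at constant radius. We need accuracy near $1/n$ that survives rewired nodes, and prove it on the torus in Lemma 1. That proof treats nearly taut edges as cables, as in tensegrity theory [15]. Rigidity theory was applied to noisy localization in [16].

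## 2 Preliminaries

Fix $D\ge1$ and $r\in(0,1/10)$. The constants $c,C>0$ depend only on $D$ and $r$, and may change from line to line. All results assume $n\ge n_0(D,r)$. We write $\ell=\ln n$.

### 2.1 Latent space model and ranking error

Let $V$ be a set of $n$ nodes, and let $\mathbb T=(\mathbb R/\mathbb Z)^D$ carry its flat distance $d$. A *configuration* $X=(x_v)_{v\in V}\in\mathbb T^V$ defines a graph $G_X$, in which $v\neq w$ are adjacent when $d_{vw}:=d(x_v,x_w)\le r$. When $0<d_{vw}<1/2$, we write $\theta_{vw}$ for the unit vector from $x_v$ to $x_w$.

The true positions are independent and uniform. The algorithm knows $D$ and $r$ and sees $G_X$. The model in [1] uses a ball of unit volume. We use the torus, which removes boundary effects.

Fix a query node $u$. Let $\rho_1\le\rho_2\le\cdots$ be the distances from $u$ to its non-neighbors, and put $\rho_0=r$. For a list $R=(v_1,\dots,v_K)$ of distinct non-neighbors, define
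$$\mathrm{Err}_\infty=\max_{i\le K}|d_{uv_i}-\rho_i|,\qquad \mathrm{Err}_1=\frac1K\sum_{i\le K}|d_{uv_i}-\rho_i|.$$
If $u$ has fewer than $K$ non-neighbors, nothing is returned and both errors are zero. The ranking loss of [1] satisfies
$$\sum_{i<j\le K}[d_{uv_i}-d_{uv_j}]_+\le K^2\,\mathrm{Err}_1\le K^2\,\mathrm{Err}_\infty .$$
That loss vanishes on every correctly ordered list, however distant its members, so we state our results for the errors above.

### 2.2 Protection patterns

A *pattern* splits $V\setminus\{v\}$ into $\mathrm{prot}(v)$ and $\mathrm{pub}(v)$ for each $v$. It is known to the algorithm and does not depend on $X$. We call it *full* if every pair $\{v,w\}$ has $w\in\mathrm{prot}(v)$ or $v\in\mathrm{prot}(w)$.

For $1\le m\le(n-1)/2$, an *$m$-hub pattern* arranges $2m+1$ nodes, the hubs, in a cycle. For a hub $v$, the set $\mathrm{pub}(v)$ consists of the next $m$ hubs. For any other node it consists of any $m$ hubs. This pattern is full.

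## 3 Privacy model for protected pairs

A set $S\subseteq V\setminus\{u\}$ is a *cover* for graphs $G,G'$ if every pair on which they differ has the form $\{w,v\}$ with $w\in S$ and $v\in\mathrm{prot}(w)\setminus\{u\}$. Let $\mathrm{dist}_u(G,G')$ be the least size of a cover, or $\infty$ if there is none. This satisfies the triangle inequality. Graphs at finite distance give $u$ the same neighbors. The $u$-neighboring graphs of [1] are those at distance at most one.

Following [1], an algorithm is *$\varepsilon$-private* if $\Pr(R\mid G)\le e^\varepsilon\Pr(R\mid G')$ for every query node $u$, every list $R$, and all $u$-neighboring graphs $G,G'$, geometric or not. Changing the members of a cover one at a time gives
$$\Pr(R\mid G)\le e^{\varepsilon\,\mathrm{dist}_u(G,G')}\Pr(R\mid G').\tag{1}$$

## 4 Design of the privacy protocol

In this section $D\ge2$, $\varepsilon\le1$, and $|\mathrm{pub}(v)|\ge m$ for all $v$.

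### 4.1 Typical configurations

The protocol rests on the following fact, proven in Appendix D.

**Lemma 1 (Robust rigidity).** *There are an integer $b=b(D)\ge1$ and an isometry-invariant set of configurations, called regular, of probability at least $1-n^{-2}$, with the following property. Let $X,Y$ be regular, and let $G_X,G_Y$ induce the same graph on $V\setminus S$, where $|S|\le n/\ell^b$. Then there are an isometry $g$ of $\mathbb T$ and a set $S'\supseteq S$ with $|S'|\le2|S|$ such that $d(x_v,gy_v)\le\ell^b/n$ for all $v\notin S'$.*

Put $\Lambda=\ell^{b+6}$ and $L=\ell^{b+9}$, and assume $1\le K\le\varepsilon m/L$. Set
$$t=\frac{\Lambda}{\varepsilon m},\qquad \beta=\lceil1/t\rceil,\qquad p=\min\{n-1,\lfloor(\ell t)^{-2}\rfloor\},\qquad \omega=\frac1{pt}.$$
Then $\Lambda/(n-1)\le t\le1/(K\ell^3)$ and $\ell^2t\le\omega=o(1)$. If $p<n-1$, then also $\omega\le2\ell^2t$.

Without looking at the graph, fix a set $B\ni u$ of $\beta$ *landmarks* and a *pool* $P\subseteq V\setminus\{u\}$ of size $p$. Let
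$$W_X=\{v\in P:\ r<d_{uv}\le r+\omega\}.$$
For a unit vector $\theta$, the *witnesses* of $v$ in direction $\theta$ are
$$\mathrm{Wit}_v(\theta)=\{w\in\mathrm{pub}(v):\ r-t/8\le d_{vw}\le r,\ |\theta_{vw}-\theta|\le1/4\}.$$

For a small constant $c_1$ and a large constant $C_1$, call $X$ *typical* if it is regular and satisfies the following.

- **(T1)** $|\mathrm{Wit}_v(\theta)|\ge c_1mt$ for all $v$ and $\theta$.
- **(T2)** For each node $w$, at most $\ell$ nodes $v\in B$ have $r-t\le d_{vw}\le r$. If $0.6r\le d_{uw}\le1.9r$, the same holds with $W_X$ in place of $B$.
- **(T3)** $|W_X|\le N:=\lceil C_1\beta\rceil$, and at least $K$ nodes $v\in W_X$ have $d_{uv}\le r+\omega/2$.
- **(T4)** $|\sum_{v\in B}e^{2\pi i\xi\cdot x_v}|\le\beta/10$ for all $\xi\in\mathbb Z^D$ with $0<|\xi|\le2$.

The set $\mathcal C_0$ of typical configurations is invariant under isometries.

### 4.2 The algorithm

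Take a class $\mathcal C$ of configurations, a finite set $\Omega$ of outputs, and a rule saying when a configuration *accepts* an output. On input $G$, the routine $\mathrm{Select}(\mathcal C,\Omega,\varepsilon')$ draws $o\in\Omega$ with probability proportional to $\exp(-\varepsilon'\,\mathrm{cost}(o)/2)$. Here
$$\mathrm{cost}(o)=\min\big(\{n\}\cup\{\mathrm{dist}_u(G,G_Y):\ Y\in\mathcal C\text{ accepts }o\}\big).$$

Displacing $u$ would spoil all $K$ distances at once. The algorithm therefore first fixes a coordinate frame that is expensive to move, and then pins $u$ in that frame. Only afterwards does it estimate distances. Let $\Gamma\subset\mathbb T$ be the grid of mesh $1/n$.

**Algorithm 1.**

1. **Fix a frame.** Draw $(z_v)_{v\in B}$ by $\mathrm{Select}(\mathcal C_0,\Gamma^B,\varepsilon/3)$, where $Y$ accepts if $d(y_v,z_v)\le t$ for all $v\in B$. Let $\mathcal C_1$ consist of the $Y\in\mathcal C_0$ with $d(y_v,z_v)\le2t$ for at least $0.9\beta$ landmarks.
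2. **Pin the query node.** Draw $z^*$ by $\mathrm{Select}(\mathcal C_1,\Gamma,\varepsilon/3)$, where $Y$ accepts if $d(y_u,z^*)\le t$. Let $\mathcal C_2=\{Y\in\mathcal C_1:d(y_u,z^*)\le7t\}$.
3. **Estimate and correct.** Let $Q$ be the set of non-neighbors of $u$ in $P$. For $v\in Q$ put $F_v(Y)=\min\{d(y_u,y_v),r+\omega\}$ and $f^0_v=r+\omega$. Put $J=\lfloor\log_2N\rfloor+1$, $N_j=\lfloor N/2^j\rfloor$ and $\tau_j=(20j+1)t$. For $j=1,\dots,J$:
   - Let $\Omega_j$ consist of the vectors obtained from $f^{j-1}$ by replacing at most $N_{j-1}$ entries with multiples of $1/n$ in $[0,1]$.
   - Draw $f^j$ by $\mathrm{Select}(\mathcal C_2,\Omega_j,\varepsilon/(3J))$, where $Y$ accepts $f$ if $\|f-F(Y)\|_\infty\le\tau_{j-1}$.
4. **Rank.** Return the $K$ nodes of $Q$ with the smallest values $f_v^J$, in increasing order. If $|Q|<K$, return the first $K$ non-neighbors in a fixed order of $V$.

**Proposition 2.** *Algorithm 1 is $\varepsilon$-private.*

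The proof is in Appendix A.

## 5 Privacy-accuracy trade-off

### 5.1 Achievable accuracy

**Theorem 3.** *Let $D\ge2$, $0<\varepsilon\le1$ and $L=(\ln n)^{b+9}$. Take any pattern with $|\mathrm{pub}(v)|\ge m$ for all $v$, and any $1\le K\le\varepsilon m/L$. For each query node, with probability at least $1-1/n$, Algorithm 1 has*
$$\mathrm{Err}_\infty\le\frac{L}{\varepsilon m}.$$

The proof is in Appendix B. Probabilities and expectations in this section are over both $X$ and the algorithm.

### 5.2 Limits for all algorithms

The next results are proven in Appendix C.

**Theorem 4.** *Let $D\ge1$, and take a full pattern with $|\mathrm{pub}(v)|\le m\le n$ for all $v$. If $C/m\le\varepsilon\le c/\ln(en/m)$ and $1\le K\le cn$, every $\varepsilon$-private algorithm has $\mathbb E\,\mathrm{Err}_1\ge c/(\varepsilon m)$.*

**Theorem 5.** *Let $D\ge1$, take a full pattern, and let $h=|\bigcup_v\mathrm{pub}(v)|$. If $0<\varepsilon\le1$ and $1\le K\le cn$, every $\varepsilon$-private algorithm has $\mathbb E\,\mathrm{Err}_1\ge c\,e^{-\varepsilon h/K}-1/n$.*

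**Corollary 6.** *Let $D\ge2$, take an $m$-hub pattern, and let $0<\varepsilon\le c/\ln(en/m)$.*

1. *For $1\le K\le\varepsilon m/L$, the least expected error of an $\varepsilon$-private algorithm, in either sense, lies between $c/(\varepsilon m)$ and $2L/(\varepsilon m)$.*
2. *For $\varepsilon m\le K\le cn$, it is at least a positive constant.*
3. *For $1\le K\le\varepsilon m/L$, any algorithm whose first recommendation is $(\varepsilon/K)$-private has $\mathbb E\,\mathrm{Err}_\infty\ge cK/(\varepsilon m)$.*

Part 3 applies to DPLP with per-item budget $\varepsilon/K$, for any fixed base score and any fixed transformation.

On the circle, the top candidates lie near just two points and share their witnesses. This brings back the factor $K$.

**Theorem 7.** *Let $D=1$, and take a full pattern. If $0<\varepsilon\le1$ and $1\le K\le c\varepsilon n$, every $\varepsilon$-private algorithm has $\mathbb E\,\mathrm{Err}_\infty\ge cK/(\varepsilon n)-1/n$.*

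## 6 Conclusion

On a torus of dimension at least two, protected-pair privacy permits nearly $\varepsilon m$ recommendations with error nearly $1/(\varepsilon m)$. For hub patterns and small $\varepsilon$, neither quantity can be improved beyond logarithmic factors. We leave open the logarithmic gap, an efficient algorithm, shrinking radii, domains with boundary, and approximate privacy. Our lower bounds concern full patterns. Patterns with many public pairs may allow smaller error.

---

# Appendix

**Roadmap.** Appendix A analyzes Select and proves privacy. Appendix B proves Theorem 3 from Lemma 1. Appendix C proves the lower bounds. Appendix D proves Lemma 1 and uses none of the other appendices.

## A Privacy guarantee of Algorithm 1

**Lemma 8.** *$\mathrm{Select}(\mathcal C,\Omega,\varepsilon')$ is $\varepsilon'$-private. Suppose that $G=G_X$ for some $X\in\mathcal C$ that accepts an output, and that $k:=(2/\varepsilon')(\ln|\Omega|+2\ell)<n$. Then, with probability at least $1-n^{-2}$, the output is accepted by some $Y\in\mathcal C$ with $\mathrm{dist}_u(G_X,G_Y)\le k$.*

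*Proof.* Each cost changes by at most one between $u$-neighboring graphs. So each weight and the normalizing sum change by a factor of at most $e^{\varepsilon'/2}$. Under the hypothesis, some output has cost zero. The outputs of cost above $k$ then have total probability at most $|\Omega|e^{-\varepsilon'k/2}=n^{-2}$. ∎

*Proof of Proposition 2.* The class, output set and acceptance rule of each call depend only on earlier outputs and on the neighbors of $u$. The same is true of Step 4. The neighbors of $u$ agree in $u$-neighboring graphs, and the budgets sum to $\varepsilon$. Adaptive composition gives the claim. ∎

## B Proof of Theorem 3

**Lemma 9.** *$X$ is typical with probability at least $1-2n^{-2}$.*

*Proof.* We show that each of (T1)–(T4) fails with probability smaller than any fixed power of $1/n$.

For (T1), it suffices to consider caps of radius $1/8$ around the points of a fixed $1/8$-net of directions. Given $x_v$, each corresponding count is binomial with mean at least $cmt\ge c\Lambda$. Apply the Chernoff bound.

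For (T2), condition on $x_w$. The number of landmarks in the shell is binomial with mean at most $C\beta t\le 2C$. For the second statement, condition also on $x_u$, and consider
$$\{x:\ r<d(x,x_u)\le r+\omega,\ \ r-t\le d(x,x_w)\le r\}.$$
This is a solid of revolution about the line through $x_u$ and $x_w$. In a half-plane bounded by that line, the two distances are coordinates. Their Jacobian is the sine of the angle at $x$, which is bounded below because $0.6r\le d_{uw}\le1.9r$. So the volume is at most $C\omega t$, and the count has mean at most $Cp\omega t=C$. A binomial of mean at most $C$ exceeds $\ell$ with probability at most $(eC/\ell)^\ell$.

Both counts in (T3) have mean $\Theta(p\omega)=\Theta(1/t)$, and $1/t\ge K\ell^3$, so the Chernoff bound applies. Finally, (T4) follows from Hoeffding's inequality, since $\beta\ge\ell^3$. ∎

Put $k_1=\beta\ell^3/\varepsilon$. Then $k_1\le2m\ell^3/\Lambda\le n/\ell^b$. The next lemma is the reason that $K$ disappears from the error.

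**Lemma 10 (Displacement costs add up).** *Let $X,Y$ be typical, with $\mathrm{dist}_u(G_X,G_Y)\le k\le k_1$. There is an isometry $g$ such that at most $\varepsilon k/\ell^4$ nodes $v\in B\cup W_X\cup W_Y$ have $d(x_v,gy_v)>t$.*

*Proof.* Apply Lemma 1 to a cover $S$ of size at most $k$, obtaining $g$ and $S'$. Replace $Y$ by $gY$. Let $v\in B\cup W_X$ be *displaced*, meaning that a shortest vector $e$ from $x_v$ to $y_v$ has $|e|>t$.

Choose a unit vector $\theta_v$ with $\langle\theta_v,e\rangle\le-|e|/2$. If $v\in W_X$, require also $|\langle\theta_v,\theta_{uv}\rangle|\le1/2$. This is possible because $D\ge2$: rotate $-e/|e|$ by at most $60^\circ$ towards the hyperplane orthogonal to $\theta_{uv}$.

We claim that $\mathrm{Wit}_v(\theta_v)\subseteq S'$, where witnesses are taken in $X$. Let $w$ be such a witness. If $|e|>3r$, then $d(y_v,x_w)\ge2r$. Otherwise the vector $d_{vw}\theta_{vw}-e$ has length below $1/2$, so its length is the torus distance, and
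$$d(y_v,x_w)\ge d_{vw}-\langle e,\theta_{vw}\rangle\ge r-t/8+t/4 .$$
Suppose that $w\notin S'$. Then $d(x_w,y_w)\le\ell^b/n<t/8$, so $\{v,w\}$ is an edge of $G_X$ but not of $G_Y$. This pair is not covered by $w$, since $w\notin S$. It is not covered by $v$, since $w\in\mathrm{pub}(v)$. This contradiction proves the claim.

If $v\in W_X$ and $w\in\mathrm{Wit}_v(\theta_v)$, then $|\langle\theta_{uv},\theta_{vw}\rangle|\le3/4$. The law of cosines gives $r^2/2-o(1)\le d_{uw}^2\le7r^2/2+o(1)$, so $0.6r\le d_{uw}\le1.9r$. By (T2), each $w$ therefore belongs to at most $2\ell$ of the chosen witness sets.

By (T1) and double counting, the number of displaced nodes in $B\cup W_X$ is at most
$$\frac{2\ell\,|S'|}{c_1mt}\le\frac{4\ell\,\varepsilon k}{c_1\Lambda}.$$
Exchanging $X$ and $Y$ gives the same bound for $W_Y$. The lemma follows because $\Lambda\ge\ell^6$. ∎

**Lemma 11 (The frame cannot move).** *If $X,Y\in\mathcal C_1$ in Lemma 10, then $g$ is a translation of length at most $5t$.*

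*Proof.* At most $\varepsilon k_1/\ell^4=\beta/\ell$ landmarks are displaced. So at least $0.7\beta$ landmarks satisfy both $d(x_v,y_v)\le4t$ and $d(x_v,gy_v)\le t$. These have $d(y_v,gy_v)\le5t$.

Every isometry of $\mathbb T$ has the form $y\mapsto\Pi y+a$, with $\Pi$ a signed permutation matrix. If $\Pi\ne I$, take a nonzero row $\xi$ of $\Pi-I$, so that $|\xi|\le2$. For these landmarks, $\xi\cdot y_v$ lies in a single arc of length $10t$ modulo one. The sum in (T4) for $Y$ then has modulus at least $(0.7\cos(10\pi t)-0.3)\beta>\beta/10$, a contradiction. So $\Pi=I$, and the translation has length at most $5t$. ∎

*Proof of Theorem 3.* Assume that $X$ is typical and that each call to Select succeeds in the sense of Lemma 8. We check the hypotheses of that lemma in order. Since $J\le2\ell$, the total failure probability is at most $(J+4)n^{-2}\le1/n$.

**Step 1.** $X$ accepts its own rounded coordinates. So the output is accepted by a typical $Y$ at distance at most $(6/\varepsilon)(D\beta+2)\ell\le k_1$. Lemma 10 gives $g$ with $g^{-1}X\in\mathcal C_1$. Replacing $X$ by $g^{-1}X$ changes neither the graph nor the errors. We may thus assume $X\in\mathcal C_1$.

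**Step 2.** $X$ accepts the rounding of $x_u$. So $z^*$ is accepted by some $Y\in\mathcal C_1$ at distance at most $k=6(D+2)\ell/\varepsilon\le k_1$. Here $\varepsilon k/\ell^4<1$, so the landmark $u$ is not displaced. By Lemma 11,
$$d(x_u,z^*)\le d(x_u,gy_u)+d(gy_u,y_u)+d(y_u,z^*)\le7t.$$
Hence $X\in\mathcal C_2$.

**Step 3.** Let $Y\in\mathcal C_2$ be at distance at most $k\le k_1$. By Lemma 11, $d(x_u,gy_u)\le14t+5t$. So $|F_v(X)-F_v(Y)|\le20t$ for each undisplaced $v\in W_X\cup W_Y$. For $v\in Q\setminus(W_X\cup W_Y)$, both values equal $r+\omega$. Therefore
$$\#\{v\in Q:\ |F_v(X)-F_v(Y)|>20t\}\le\varepsilon k/\ell^4.\tag{2}$$

We show by induction that at most $N_j$ entries of $f^j$ differ from $F(X)$ by more than $\tau_j$. For $j=0$ this follows from (T3). If it holds for $j-1$, then $X$ accepts the vector in $\Omega_j$ obtained by replacing the offending entries with their rounded true values.

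We have $|\Omega_j|\le n^{2N_{j-1}}$ and $N_{j-1}\ge1$. So $f^j$ is accepted by some $Y\in\mathcal C_2$ at distance at most $k=48\ell^2N_{j-1}/\varepsilon\le k_1$. By (2), at most $48N_{j-1}/\ell^2\le N_{j-1}/2$ entries have error above $\tau_{j-1}+20t=\tau_j$. This number is an integer, so it is at most $N_j$.

**Step 4.** Since $N_J=0$, we have $\|f^J-F(X)\|_\infty\le\tau_J\le41\ell t$. Let $\rho'_i$ be the $i$-th smallest entry of $F(X)$. By (T3), $\rho_i'\le r+\omega/2$ for $i\le K$. Sorting does not increase the maximum difference between two vectors, so $|F_{v_i}(X)-\rho_i'|\le2\tau_J<\omega/2$. In particular $F_{v_i}(X)<r+\omega$, and hence $F_{v_i}(X)=d_{uv_i}$.

If $p=n-1$, then $\rho'_i=\rho_i$. Otherwise $r<\rho_i\le\rho'_i\le r+\ell^2t$. In both cases
$$\mathrm{Err}_\infty\le82\ell t+\ell^2t\le\ell^3t=L/(\varepsilon m).\qquad∎$$

## C Proofs of the lower bounds

Let $\mathcal E$ be the event that $u$ has at least $n/2$ non-neighbors and that $\rho_{K+1}\le r+AK/n$. Here $A=A(D,r)$ is a large integer, and $K\le cn$ ensures $AK/n\le r/2$. The number of nodes at distance in $(r,r+AK/n]$ is binomial with mean of order $AK$. So Chebyshev's inequality gives $\Pr(\mathcal E)\ge0.99$.

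On $\mathcal E$, round each $\rho_i-r$, for $i\le K$, down to a multiple of $1/n$. Call the resulting sequence of distances the *profile*. It is nondecreasing and takes values in a set of size $AK+1$. Hence there are at most $2^{(A+1)K}$ profiles.

In this appendix, $t$ is defined afresh in each proof.

### C.1 Proof of Theorem 4

Partition $(r,2r]$ into intervals of a common length $t\in[1/(2\varepsilon m),1/(\varepsilon m)]$. Since $\varepsilon m\ge C$, this is possible and $t\le r/4$.

If $d_{uv}\in(r,2r]$, let $I_v$ be its interval. Let $\bar x_v$ be the point in direction $\theta_{uv}$ from $x_u$ whose distance is the right endpoint of $I_v$. Let $Z_v$ count the nodes $w\in\mathrm{pub}(v)\setminus\{u\}$ with $|d(\bar x_v,x_w)-r|\le t$. Given $x_u$, $x_v$ and at most one further position, $Z_v$ is at most one plus a binomial of mean at most $C/\varepsilon$. Under this conditioning, every large enough constant $C_0$ satisfies
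$$\Pr(Z_v>C_0/\varepsilon)\le e^{-C_0/(2\varepsilon)}.\tag{3}$$
We choose $C_0$ first, then a small $\gamma\in(0,1)$, and then the constant $c$ of the theorem.

Fix a rank $i\le K$. Let $\alpha_v$ and $\alpha_v'$ be the $(i-1)$-th and $i$-th smallest distances from $u$ to non-neighbors other than $v$, with $\alpha_v=r$ if $i=1$. Then
$$\rho_{i-1}\le\alpha_v\le\rho_i\le\alpha'_v\le\rho_{i+1}.$$
Call $v$ *ordinary* if $d_{uv}\in(r,2r]$, $Z_v\le C_0/\varepsilon$, and $\alpha'_v-\alpha_v\le\gamma t$. Call rank $i$ *accurate* if $\mathcal E$ holds and $|d_{uv_i}-\rho_i|\le\gamma t$. An accurate rank has $d_{uv_i}\le2r$, so it falls into one of three cases.

**The node $v_i$ is ordinary.** Fix $v$. Condition on all other positions, on $\theta_{uv}$ and on $I_v$. This determines whether $v$ is ordinary. Suppose that it is.

The distance $d_{uv}$ has conditional density at most $C/t$ on $I_v$. As it varies, $v$ and the $Z_v$ counted nodes cover all changes in the graph, because the pattern is full. By (1), the probability of $v_i=v$ varies by a factor of at most $e^{1+C_0}$.

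Accuracy requires $d_{uv}\in[\alpha_v-\gamma t,\alpha_v'+\gamma t]$, an interval of length at most $3\gamma t$. Thus
$$\Pr(v_i=v,\ v\text{ ordinary},\ i\text{ accurate})\le C\gamma e^{1+C_0}\Pr(v_i=v).$$
For small $\gamma$, the sum over $v$ is at most $0.1$.

**The gap $\rho_{i+1}-\rho_{i-1}$ exceeds $\gamma t$.** Let $\mathrm{Vol}(\rho)$ be the volume of a ball of radius $\rho$ in $\mathbb T$. Condition on the number of non-neighbors, and suppose it is at least $n/2$. The values $\mathrm{Vol}(\rho_j)$, $j\ge1$, are then uniform order statistics on $(\mathrm{Vol}(r),1]$. So $\mathrm{Vol}(\rho_{i+1})-\mathrm{Vol}(\rho_{i-1})$ has mean at most $4/n$. Also $\mathrm{Vol}'$ is bounded below on $[r,2r]$. By Markov's inequality, this case has probability at most $C/(n\gamma t)\le2C\varepsilon/\gamma\le0.1$.

**The count $Z_{v_i}$ exceeds $C_0/\varepsilon$.** Pair $v_i$ with the node of true rank $i$. The number of accurate ranks in this case is at most the number of pairs $(v,v')$, possibly with $v=v'$, such that
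$$r<d_{uv'}\le r+AK/n,\qquad r<d_{uv},\qquad |d_{uv}-d_{uv'}|\le t,\qquad Z_v>C_0/\varepsilon.$$
By (3), the expected number of such pairs is at most $CK(1+nt)e^{-C_0/(2\varepsilon)}$. The hypothesis on $\varepsilon$ gives $nt\le n/(\varepsilon m)\le e^{2/\varepsilon}$. So the expectation is at most $0.1K$ for large $C_0$.

The expected number of accurate ranks is thus at most $0.3K$. It follows that $\mathbb E[\mathrm{Err}_1\mathbf 1_{\mathcal E}]\ge0.69\,\gamma t$. ∎

### C.2 Proof of Theorem 5

Let $t=\gamma e^{-\varepsilon h/K}$, for a small constant $\gamma$. We may assume $t\ge1/n$, since otherwise the claim is trivial. Call a list *good for $X$* if $\mathcal E$ holds and $\mathrm{Err}_1\le t$.

Condition on $x_u$ and on the set of non-neighbors of $u$, of size at least $n/2$. Their positions are independent and identically distributed, and their distances to $u$ have density at most $C$.

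Fix a list $R^0=(v_1^0,\dots,v_K^0)$ of non-neighbors. If it is good, its vector of distances lies within $2Kt$ of some profile in the norm $\|\cdot\|_1$. Therefore
$$\Pr(R^0\text{ is good})\le2^{(A+1)K}\,C^K\,\frac{(4Kt)^K}{K!}\le(C't)^K.$$

For each list $R$, choose a permutation $\pi$ supported on $R\cup R^0$ with $\pi(v_i)=v_i^0$ for all $i$. The configuration $X^\pi=(x_{\pi(v)})_v$ has the same conditional law as $X$. Moreover, $R$ is good for $X^\pi$ exactly when $R^0$ is good for $X$.

The graphs $G_X$ and $G_{X^\pi}$ differ only on pairs $\{v,w\}$ with $v\in R\cup R^0$ and $w\ne u$. If $w\in\mathrm{prot}(v)$, then $v$ covers the pair. Otherwise $w$ is one of the $h$ nodes of $\bigcup_{v'}\mathrm{pub}(v')$, and $w$ covers the pair because the pattern is full. So the graphs are at distance at most $2K+h$. By (1),
$$\Pr(\text{output is good})=\sum_R\mathbb E\big[\Pr(R\mid G_{X^\pi})\,\mathbf 1\{R^0\text{ is good for }X\}\big]\le e^{\varepsilon(2K+h)}(C't)^K\le(C'e^2\gamma)^K.$$
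This is at most $1/4$ for small $\gamma$. Hence $\Pr(\mathrm{Err}_1>t)\ge1/2$. ∎

### C.3 Proof of Corollary 6

Part 1 combines Theorems 3 and 4. The failure event of Theorem 3 contributes at most $\sqrt D/n$ to the expectation. Part 2 is Theorem 5 with $h=2m+1\le3m$. For Part 3, apply Theorem 4 to the first recommendation alone, with budget $\varepsilon/K\ge L/m$. The proof of that theorem counts errors only when $u$ has at least $n/2\ge K$ non-neighbors. ∎

### C.4 Proof of Theorem 7

Let $t=2AK/(\varepsilon n)\le r/2$, and let $\gamma\le1/2$ be a small constant. We may assume $\gamma t\ge1/n$. Put $W=\{v:r<d_{uv}\le r+t\}$. Condition on $W$, on the side of $x_u$ on which each of its members lies, and on all positions outside $W$. The distances of the members of $W$ are then independent and uniform on $(r,r+t]$.

Let $Z$ be the set of nodes other than $u$ within distance $t$ of one of the five points $x_u$, $x_u\pm r$, $x_u\pm2r$. The conditioning determines $Z$, and it determines the status of every pair not contained in $Z$. Since the pattern is full, all possible graphs are within distance $|Z|$ of one fixed graph $G_0$. We have $\mathbb E|Z|\le10nt$, so $\varepsilon|Z|\le200AK$ with probability at least $0.9$.

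Call a list *good* if $\mathcal E$ holds and $\mathrm{Err}_\infty\le\gamma t$. A good list lies in $W$, and its distances are coordinatewise within $2\gamma t$ of a profile. So a fixed list is good with conditional probability at most $2^{(A+1)K}(4\gamma)^K$.

When $\varepsilon|Z|\le200AK$, inequality (1) bounds the conditional probability of a good output by
$$e^{200AK}\sum_R\Pr(R\mid G_0)\,2^{(A+1)K}(4\gamma)^K\le1/4,$$
for small $\gamma$. Hence $\Pr(\mathrm{Err}_\infty>\gamma t)\ge1/2$. ∎

## D Auxiliary lemmas and proof of Lemma 1

Here $D\ge2$. Let $\Xi=\{\xi\in\mathbb Z^D:|\xi|\le\ell^{2D+4}\}$, and fix an integer $q=q(D)$ with $|\Xi|\,\ell^{D+2}\le\ell^q$. Put
$$\eta=\ell^{-q-1},\qquad s=\ell^{2q+4}/n,\qquad b=3q+5.$$
A pair $\{v,w\}$ is a *cable* if $r-s\le d_{vw}\le r$. Let $\sigma$ be the volume of the shell $\{r-s\le|x|\le r\}$, and put $\Delta=n\sigma=\Theta(\ell^{2q+4})$.

Let $\mathrm{ComVol}(\rho)$ be the volume of the intersection of two $r$-balls whose centers are at distance $\rho$. This function is continuous, strictly decreasing on $[0,2r]$, and zero afterwards.

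For a small constant $c_2$, call $X$ *regular* if the following hold. All four conditions are invariant under isometries.

- **(R1)** Each node $v$ has at most $2\Delta$ cables, and the sum of their directions $\theta_{vw}$ has norm at most $\eta\Delta$. For each unit vector $\theta$, at least $\Delta/\ell^D$ of them satisfy $|\theta_{vw}-\theta|\le1/\ell$.
- **(R2)** Each set $U$ with $|U|\le n/\ell^q$ spans at most $\Delta|U|/\ell^{D+1}$ cables.
- **(R3)** For all vectors $e_v\in\mathbb R^D$ with $\sum_ve_v=0$,
$$\sum_{\text{cables }\{v,w\}}\langle e_w-e_v,\theta_{vw}\rangle^2\ge c_2\Delta\sum_v|e_v|^2.$$
- **(R4)** For all $v,w$, the number of nodes within distance $r$ of both differs from $n\,\mathrm{ComVol}(d_{vw})$ by at most $n/\ell$. Every ball of radius $\ell^{-1/(2D)}$ contains more than $n/\ell$ nodes.

### D.1 Random configurations are regular

We use two published results.

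- **Matrix Rademacher series** [17, Theorem 4.1]. For Hermitian matrices $A_i$ of order at most $n$ and independent uniform signs $\epsilon_i$,
$$\Pr\Big(\Big\|\sum\epsilon_iA_i\Big\|\ge y\Big)\le2n\exp\Big(-\frac{y^2}{2\|\sum A_i^2\|}\Big).$$
- **Fourier decay on the sphere** [19, Chapter VIII, §3]. For smooth $\varphi$,
$$\Big|\int_{S^{D-1}}\varphi(\theta)e^{iy\cdot\theta}\,d\theta\Big|\le C_\varphi|y|^{-(D-1)/2}.$$

**Lemma 12.** *Let $\psi:\mathbb T\to[-2,2]$ be even, with $\int\psi^2\le\sigma$ and with all Fourier coefficients at most $\lambda$ in modulus. With probability at least $1-n^{-4}$, the matrix $\Psi=[\psi(x_v-x_w)\mathbf 1_{v\ne w}]$ has operator norm at most $C(n\lambda+\sqrt{\Delta\ell})$.*

*Proof.* For a real random variable $T$, write $[T]=(\mathbb E|T|^\ell)^{1/\ell}$. We first recall Rudelson's argument [18]. Take at most $n$ independent bounded random vectors $Z_i$ in a Hilbert space, and put
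$$\Phi=\Big[\big\|\textstyle\sum Z_i\otimes Z_i\big\|\Big],\qquad \mu=\big\|\textstyle\sum\mathbb E\,Z_i\otimes Z_i\big\|,\qquad \nu=\big[\max_i|Z_i|^2\big].$$
Symmetrize, apply the Rademacher bound in the span of the $Z_i$, and use Cauchy–Schwarz. This gives $\Phi\le\mu+C\sqrt{\ell\nu\Phi}$, and hence
$$\Phi\le2\mu+C\ell\nu.\tag{4}$$

Fix $I\subseteq V$. Let $\Psi_I$ be the block of $\Psi$ with rows in $I$ and columns outside $I$. Given the positions outside $I$, its rows $Z_v$ are independent. Each $\mathbb E\,Z_v\otimes Z_v$ is then the Gram matrix of the functions $\psi_w=\psi(\cdot-x_w)\in L^2(\mathbb T)$, $w\notin I$. Its norm equals $\|\sum_{w\notin I}\psi_w\otimes\psi_w\|$.

The operator $\mathbb E\,\psi_w\otimes\psi_w$ is a convolution with eigenvalues $|\hat\psi(\xi)|^2\le\lambda^2$. So (4) gives
$$\Big[\big\|\textstyle\sum_{w\notin I}\psi_w\otimes\psi_w\big\|\Big]\le2n\lambda^2+C\ell\sigma.$$
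Given $x_v$, the quantity $|Z_v|^2$ is a sum of independent terms in $[0,4]$ with total mean at most $\Delta$. Since $\Delta\ge\ell$, Bernstein's inequality gives $[\max_v|Z_v|^2]\le C\Delta$. Applying (4) conditionally to the rows, and then Minkowski's inequality, yields
$$\big[\|\Psi_I\|^2\big]\le4n^2\lambda^2+C\Delta\ell.$$

Finally, $\Psi$ is four times the average of the zero-padded blocks $\Psi_I$ over all $I$. So $[\|\Psi\|^2]\le C(n^2\lambda^2+\Delta\ell)$, and Markov's inequality completes the proof. ∎

**Lemma 13.** *$X$ is regular with probability at least $1-n^{-2}$.*

*Proof.* For (R1), condition on $x_v$. The direction sum has mean zero, and $\eta^2\Delta=\Theta(\ell^2)$. A cap of radius $1/(2\ell)$ receives at least $c\Delta/\ell^{D-1}$ cables in expectation. Bernstein's inequality and a $1/(2\ell)$-net of directions give (R1). Hoeffding's inequality, with a grid of centers for the small balls, gives (R4).

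For the other two conditions, define the matrix-valued kernel $\kappa(x)=xx^\top/|x|^2$ on the shell, and $\kappa(x)=0$ elsewhere. Its Fourier coefficients are real symmetric matrices, with $\hat\kappa(0)=(\sigma/D)I$. Fourier decay gives $\|\hat\kappa(\xi)\|\le C\sigma|\xi|^{-1/2}$ for $\xi\neq0$. We also have
$$\hat\kappa(\xi)\preceq(1-c)(\sigma/D)\,I\qquad\text{for all }\xi\ne0.\tag{5}$$
For large $|\xi|$, this follows from the decay. For each of the finitely many other $\xi$ and each unit vector $a$, the spherical average of $(a\cdot\theta)^2(1-\cos(2\pi r\,\xi\cdot\theta))$ is positive. Compactness in $a$ and continuity in the radius then give (5).

Write $\kappa=\kappa_0+\psi$, where $\kappa_0$ is the Fourier sum over $\Xi$. Then $\|\kappa_0(x)\|\le|\Xi|\sigma=o(1)$. Each entry of $\psi$ satisfies the hypotheses of Lemma 12 with $\lambda=C\sigma\ell^{-D-2}$. So, with probability at least $1-D^2n^{-4}$, all $D^2$ associated matrices have norm at most $C\Delta\ell^{-D-2}$.

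The trace of $\kappa$ is the indicator of the shell. A set $U$ therefore spans at most
$$C|\Xi|\sigma|U|^2+C\Delta\ell^{-D-2}|U|$$
cables. This proves (R2).

For (R3), put $\|e\|^2=\sum_v|e_v|^2$. The left side of (R3) equals
$$\sum_ve_v^\top\Big(\sum_{w\ne v}\kappa(x_v-x_w)\Big)e_v-\sum_{v\ne w}e_v^\top\kappa(x_v-x_w)e_w,$$
where the second sum is over ordered pairs. Bernstein's inequality, applied to the entries of each inner matrix sum, shows that the first term is at least $(1-o(1))(\Delta/D)\|e\|^2$.

Up to an error $o(\Delta)\|e\|^2$, which accounts for $\psi$ and for the diagonal, the second sum equals
$$\sum_{\xi\in\Xi}\hat e(\xi)^*\hat\kappa(\xi)\hat e(\xi),\qquad \hat e(\xi)=\sum_ve_v\exp(-2\pi i\,\xi\cdot x_v).$$
The Gram matrix of the sampled characters indexed by $\Xi$ has diagonal entries $n$. By Hoeffding's inequality, its other entries are at most $\ell\sqrt n$ in modulus. Hence $\sum_{\xi\in\Xi}|\hat e(\xi)|^2\le(1+o(1))n\|e\|^2$. Since $\hat e(0)=0$, inequality (5) bounds the second sum by $(1-c+o(1))(\Delta/D)\|e\|^2$. This proves (R3).

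The Bernstein and Hoeffding events above do not depend on $e$, and together they fail with probability at most $\exp(-c\ell^2)$. ∎

### D.2 Proof of Lemma 1

Let $X$, $Y$ and $S$ be as in the lemma. Cables are taken in $X$.

**Coarse alignment.** We claim that, for large $n$, some isometry $g$ satisfies $d(x_v,gy_v)\le1/10$ for all $v\notin S$. Otherwise, take counterexamples with $n\to\infty$. Along a subsequence, the sets $\{(x_v,y_v):v\notin S\}$ converge in Hausdorff distance to a compact set $\mathcal G\subseteq\mathbb T\times\mathbb T$. By (R4), both projections of $\mathcal G$ are onto.

For $v,w\notin S$, the counts in (R4) for $X$ and for $Y$ differ by at most $|S|=o(n)$. So any $(x,y),(x',y')\in\mathcal G$ satisfy $\mathrm{ComVol}(d(x,x'))=\mathrm{ComVol}(d(y,y'))$. Equivalently,
$$\min\{d(x,x'),2r\}=\min\{d(y,y'),2r\}.$$
Thus $\mathcal G$ is the graph of a bijection which, together with its inverse, preserves lengths of paths. This bijection is an isometry. Hausdorff convergence now contradicts the choice of the counterexamples.

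Replace $Y$ by $gY$. For $v\notin S$, write $y_v=x_v+e_v$ with $|e_v|\le1/10$. A cable $\{v,w\}$ outside $S$ is an edge of $G_Y$. The vector $d_{vw}\theta_{vw}+e_w-e_v$ is shorter than $1/2$, so its length is $d(y_v,y_w)\le r$. Projecting onto $\theta_{vw}$ gives
$$\zeta_{vw}:=\langle e_w-e_v,\theta_{vw}\rangle\le s.\tag{6}$$

**The exceptional set.** Start from $S'=S$. As long as some node outside $S'$ has more than $\Delta/(2\ell^D)$ cables into $S'$, add it. If $S$ is empty, nothing is added. Otherwise, after $|S|$ additions, a set of size $2|S|$ would span more than $|S|\Delta/(2\ell^D)$ cables, contradicting (R2). So $|S'|\le2|S|\le\eta n$.

Put $U=V\setminus S'$. By (R1), each $v\in U$ has at least $\Delta/(2\ell^D)$ cables into $U$ within $1/\ell$ of any given direction.

Translate $Y$ so that $\sum_{v\in U}e_v=0$. This preserves (6). Redefine $e_v=0$ on $S'$, define $\zeta_{vw}$ accordingly for all cables, and let $M=\max_v|e_v|$. It remains to prove $M\le\ell^b/n$.

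**The mean square displacement is small.** By (R1),
$$\Big|\sum_{\text{cables}}\zeta_{vw}\Big|=\Big|\sum_v\Big\langle e_v,\sum_{w:\,\{v,w\}\text{ cable}}\theta_{vw}\Big\rangle\Big|\le\eta\Delta nM.$$
There are at most $\Delta n$ cables. At most $2\Delta|S'|$ of them meet $S'$, and all others satisfy (6). Since $|\zeta_{vw}|\le2M$, we get $\sum[\zeta_{vw}]_+\le\Delta ns+4\eta\Delta nM$. The identity $|\zeta|=2[\zeta]_+-\zeta$ then gives $\sum|\zeta_{vw}|\le C\Delta n(s+\eta M)$. Multiplying by $2M$ and applying (R3), we obtain
$$\frac1n\sum_v|e_v|^2\le C(sM+\eta M^2).\tag{7}$$

**One large displacement forces many.** If $M\le2\ell^2s$, we are done. Otherwise, for $0\le j\le\lceil\ell\rceil$, let
$$U_j=\{v\in U:\ |e_v|\ge(1-j/\ell^2)M\}.$$
Take $v\in U_j$ and a cable $\{v,w\}$ into $U$ whose direction is within $1/\ell$ of $-e_v/|e_v|$. By (6),
$$|e_w|\ge-\langle e_w,\theta_{vw}\rangle\ge|e_v|\Big(1-\frac1{2\ell^2}\Big)-s\ge|e_v|-\frac M{\ell^2}.$$
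So $U_{j+1}$ spans at least $|U_j|\Delta/(4\ell^D)$ cables. By (R2), $|U_{j+1}|\ge(\ell/4)|U_j|$ whenever $|U_{j+1}|\le n/\ell^q$.

The sets $U_j$ are nested, $U_0$ is nonempty, and $(\ell/4)^\ell>n$. Hence $|U_{\lceil\ell\rceil}|>n/\ell^q$. Every node of this set has $|e_v|\ge M/2$, so (7) gives
$$\frac{M^2}{4\ell^q}\le C(sM+\eta M^2).$$
Since $\eta=\ell^{-q-1}$, we conclude that $M\le C\ell^qs\le\ell^b/n$. Together with Lemma 13, this proves Lemma 1. ∎
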